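# Regularization and saturation for two inertial multistep projection-type algorithms applied to mixed split feasibility problems with noisy data

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 47A52, 65J20, 90C25

**Keywords:** Discrepancy principle; Hybrid projection algorithm; Inertial multistep method; Saturation; Shrinking projection algorithm; Split feasibility problem

## Abstract

We consider the hybrid and shrinking projection algorithms of Ha, Reich, Tuyen and Thu when the data of the mixed split feasibility problem carry an error $\delta$. The iteration stops once the residual is at most $\tau\delta$, and extrapolated points that already meet this tolerance are discarded. For all bounded inertial factors, both algorithms are then regularization methods if $\tau\ge 2/(2-\overline\alpha)$, where $\overline\alpha$ bounds the step parameters. This constant is sharp. The error is $O(\sqrt{\varphi(\delta)})$, where $\varphi(\delta)$ is the drop in the squared distance from the initial point to the solution set when a residual $\delta$ is allowed.

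Our main result is a matching lower bound for each individual problem with polyhedral constraints and a compact operator of infinite rank whose consecutive singular values have bounded ratios. It assumes that the inertial factors are small, or that extrapolations lowering the residual by more than a fixed factor are also discarded. Under these assumptions the worst-case error is never $o(\sqrt\delta)$, however smooth the solution is, unless the initial point is a solution. For compact equations of infinite rank whose initial error is a singular vector, this barrier holds for all bounded inertial factors.

## 1. Introduction

The *mixed split feasibility problem* (MSFP) of Reich et al. [1] involves the following data.

(A1) $C$ and $Q_1,\dots,Q_N$ are nonempty closed convex sets in real Hilbert spaces $\mathbb H$ and $\mathbb H_1,\dots,\mathbb H_N$.

(A2) $\mathcal P_i:\mathbb H\to\mathbb H_i$ and $\mathcal L_i:\mathbb H_i\to\mathcal H$ are bounded and linear, where $\mathcal H$ is another real Hilbert space. We write $\mathcal L=\sum_{i=1}^N\mathcal L_i\mathcal P_i$.

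(A3) A right-hand side $y\in\mathcal H$ is prescribed.

(A4) The set $\Omega=\{x\in C:\mathcal P_ix\in Q_i\text{ for all }i,\ \mathcal Lx=y\}$ is nonempty.

The task is to compute a point of $\Omega$.

**Remark 1.1.** (a) If $C=\mathbb H$ and $Q_i=\mathbb H_i$ for all $i$, only the equation $\mathcal Lx=y$ remains. We call this the *equation case*.

(b) The MSFP therefore contains all linear ill-posed problems. An arbitrarily small error in $y$ may move $\Omega$ far away or make it empty.

Ha, Reich, Tuyen and Thu [2] proposed two algorithms for the MSFP. One builds on the hybrid projection method [3,4] and the other on the shrinking projection method [5]. Both use a norm-free step size of the kind in [6], with parameters $\alpha_n\in[\underline\alpha,\overline\alpha]\subset(0,2)$, and a $k$-step extrapolation whose factors need only be bounded. The iterates converge strongly to the solution nearest to the initial point. Two experiments in [2] are stopped by a tolerance on the residual, and the third recovers a signal from noise-free observations. The analysis there assumes exact data, as do the rate estimates for Haugazeau's method in [7].

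For data with error $\delta$, stopping at the residual $\tau\delta$ is Morozov's discrepancy principle. Suppose that the solution of a linear equation lies in the range of $(\mathcal L^*\mathcal L)^{\nu/2}$. With this rule, the Landweber and conjugate gradient methods have the optimal error $O(\delta^{\nu/(\nu+1)})$ for every $\nu>0$ [8, Chapters 6 and 7]. Tikhonov regularization, in contrast, *saturates*: its best rate is $\delta^{1/2}$ with the discrepancy principle and $\delta^{2/3}$ with an optimal parameter [8,9].

Regularizing properties are also known for projections onto stripes [10], for a dual gradient method with convex constraints [11], and for an inertial iterated Tikhonov method [12]. We know of no corresponding analysis for the algorithms in [2], and of no saturation theorem for hybrid or shrinking projection methods. This leads to two questions.

**Question 1:** For which tolerances do the algorithms in [2] regularize an MSFP with noisy data?

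**Question 2:** How accurate are they for a given solution, and can inertia improve the order of accuracy?

Theorem 3.1 and Example 5.1 answer Question 1 for tolerances proportional to $\delta$.

Regarding Question 2, the iterates in the equation case lie in the Krylov spaces of the Landweber and conjugate gradient methods, so one might expect no saturation. The opposite is true. Theorem 3.2, our main result, gives the exact order of the error for each problem with polyhedral constraints, under the spectral and inertial assumptions described in the abstract. That order is never better than $\sqrt\delta$.

For compact equations whose initial error is a singular vector we prove more. No bounded inertial factors remove the barrier (Theorem 3.3). No larger tolerance removes it either, at least without inertia, with constant $\alpha_n$, and with singular value ratios tending to one (Theorem 3.4). In that situation the algorithms have a strictly worse order than optimally tuned Tikhonov regularization.

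Our upper error estimate follows the standard argument for the residual method (see, for example, [13]). Placing the noise along a singular vector is the idea behind Groetsch's saturation theorems [9]. Those theorems use the explicit formula for the Tikhonov solution, and no such formula is available here. We work instead with the Lagrange multipliers of the accumulated half-spaces.

Section 2 collects the tools and Section 3 contains the theorems. Rates and a converse result follow in Section 4, and Section 5 gives exactly solvable examples.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. A set is *polyhedral* if it is the intersection of finitely many closed half-spaces; the whole space is included.

After a translation, the initial point is $a_0=0$. We put $a_*=P_\Omega(0)$ and assume throughout that (A1)–(A4) hold and that $a_*\ne0$. In the product space $\mathbb H\times\mathbb H_1\times\dots\times\mathbb H_N\times\mathcal H$, let
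$$\mathcal Tx=(x,\mathcal P_1x,\dots,\mathcal P_Nx,\mathcal Lx),\qquad K=C\times Q_1\times\dots\times Q_N\times\{y\}.$$
The residual is $\rho(x)=\operatorname{dist}(\mathcal Tx,K)$, so $\rho^2/2$ is the function $f$ of [2].

*Data of noise level $\delta>0$* are nonempty closed convex sets $C^\delta,Q_i^\delta$ and a point $y^\delta$ whose product $K^\delta$ is within Hausdorff distance $\delta$ of $K$. They need not satisfy (A4). Put
$$R^\delta(x)=\mathcal Tx-P_{K^\delta}(\mathcal Tx),\qquad \rho^\delta(x)=\|R^\delta(x)\|,\qquad F^\delta(x)=\mathcal T^*R^\delta(x).$$
Then $|\rho^\delta-\rho|\le\delta$. Since $\langle R^\delta(b),P_{K^\delta}(\mathcal Tb)-P_{K^\delta}(\mathcal Tz)\rangle\ge0$, we also have
$$\langle F^\delta(b),b-z\rangle\ge\rho^\delta(b)\big(\rho^\delta(b)-\rho^\delta(z)\big)\qquad\forall b,z\in\mathbb H.\tag{2.1}$$

**Lemma 2.1.** *Let $D=\{z:g_i(z)\ge0,\ 1\le i\le m\}$ be nonempty, where the $g_i$ are continuous affine functions on a Hilbert space.*

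(i) *For each $x$ there are $\mu_i\ge0$ with $\mu_ig_i(P_Dx)=0$ such that $\langle P_Dx-x,z-P_Dx\rangle=\sum_i\mu_ig_i(z)$ for all $z$.*

(ii) *If $p\in D$ and $x$ is close enough to $p$, then $\langle x-P_Dx,z-p\rangle\le0$ for all $z\in D$.*

**Proof.** Part (i) is the Karush–Kuhn–Tucker condition for finitely many affine constraints. For (ii), note that $\|P_Dx-p\|\le\|x-p\|$. So for $x$ near $p$, each $g_i$ vanishing at $P_Dx$ also vanishes at $p$. Then (i) gives $\langle x-P_Dx,z-p\rangle=-\sum_i\mu_ig_i(z)\le0$. □

The errors will be measured by
$$\varphi(s)=\|a_*\|^2-\min\{\|x\|^2:\rho(x)\le s\},\qquad s\ge0.$$
By definition,
$$\|a_*\|^2-\|x\|^2\le\varphi(\rho(x))\qquad\forall x\in\mathbb H.\tag{2.2}$$
A *Lagrange multiplier* of the MSFP is a vector $w$ in the normal cone to $K$ at $\mathcal Ta_*$ with $a_*=-\mathcal T^*w$. In the equation case, one exists exactly when $a_*\in\operatorname{ran}\mathcal L^*$.

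**Lemma 2.2.** (i) *The function $\varphi$ is concave, nondecreasing and continuous, and it vanishes only at $0$. In particular, $\varphi(s)/s$ is nonincreasing.*

(ii) *We have $\varphi(s)=O(s)$ as $s\to0$ if and only if a Lagrange multiplier exists.*

**Proof.** (i) Monotonicity and $\varphi(0)=0$ are clear, and concavity follows from the convexity of $\rho$ and $\|\cdot\|^2$. Testing with $(1-\varepsilon)a_*$ gives $\varphi(s)>0$ for $s>0$. As $s\to0$, the minimizers stay bounded and their weak cluster points lie in $\Omega$. Weak lower semicontinuity of the norm then gives $\varphi(s)\to0$.

(ii) If $w$ is a multiplier, then
$$\|a_*\|^2-\|x\|^2\le2\langle w,\mathcal Tx-\mathcal Ta_*\rangle\le2\|w\|\rho(x).$$
Conversely, let $\varphi(s)\le Ms$ for small $s$, and hence for all $s$. By (2.2), $a_*$ minimizes $\|x\|^2+M\rho(x)$. The subdifferential sum and chain rules for continuous convex functions [14, Chapter 16] now produce a multiplier. □

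## 3. Main results

Fix $k\ge1$, $\Theta\ge0$, $\tau\ge1$ and $\eta\in[0,1)$, and put
$$\beta=1-\overline\alpha/2,\qquad t=\tau\delta.$$
The parameters $\alpha_n\in[\underline\alpha,\overline\alpha]\subset(0,2)$ and $\theta_n^j\in[-\Theta,\Theta]$ may be selected by any rule, even one that knows $a_*$.

**Algorithm 1**

**Step 1.** Put $a_{-k}=\dots=a_0=0$ and $n=0$.

**Step 2.** If $\rho^\delta(a_n)\le t$, stop and return $n_\delta=n$ and $a^\delta=a_n$.

**Step 3.** Form $b_n=a_n+\sum_{j=1}^k\theta_n^j(a_{n-k+j}-a_{n-k+j-1})$. If $\rho^\delta(b_n)\le\max\{t,\eta\rho^\delta(a_n)\}$, reset $b_n=a_n$.

**Step 4.** With $\rho_n=\rho^\delta(b_n)$ and $F_n=F^\delta(b_n)$, let $c_n=b_n-\alpha_n\rho_n^2F_n/\|F_n\|^2$ and
$$U_n=\{z:\|c_n-z\|\le\|b_n-z\|\},\qquad V_n=\{z:\langle a_n,z-a_n\rangle\ge0\}.$$

**Step 5.** Put $a_{n+1}=P_{U_n\cap V_n}(0)$, increase $n$ by one and return to Step 2.

**Algorithm 2**

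Proceed as in Algorithm 1, but in Step 5 put $a_{n+1}=P_{W_n}(0)$, where $W_n=U_0\cap\dots\cap U_n$.

**Remark 3.1.** A reset amounts to choosing $\theta_n^1=\dots=\theta_n^k=0$. So these are Algorithms 1 and 2 of [2], started from equal initial points and stopped early. Example 5.2 shows that the reset cannot be omitted.

Steps 2 and 3 guarantee that
$$\rho_n>t,\qquad\rho_n\ge\eta\rho^\delta(a_n).\tag{3.1}$$
Since $\rho^\delta(a_*)\le\delta$, (2.1) shows that $F_n\neq0$. Put $\beta_n=1-\alpha_n/2\ge\beta$. Expanding the squares gives $U_n=\{z:\ell_n(z)\ge0\}$, where, again by (2.1),
$$\ell_n(z):=\langle F_n,b_n-z\rangle-(1-\beta_n)\rho_n^2\ \ge\ \rho_n\big(\beta\rho_n-\rho^\delta(z)\big).\tag{3.2}$$

All the theorems below apply to both algorithms.

**Theorem 3.1.** *Let $\tau\ge1/\beta=2/(2-\overline\alpha)$. For all data of noise level $\delta$, the algorithm is well defined and stops, and*
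$$\|a^\delta-a_*\|^2\le(\tau+1)\varphi(\delta).$$
*In particular, $a^\delta\to a_*$ as $\delta\to0$. Moreover, $n_\delta=O(\varphi(\delta)/\delta^2)$, uniformly in the noisy data.*

**Proof.** We establish three claims.

**Claim 1.** The iterates are well defined. For each $a_n$ there are numbers $\mu_0,\dots,\mu_{n-1}\ge0$, depending on $n$, such that
$$\langle a_n,z-a_n\rangle=\sum_{j<n}\mu_j\ell_j(z)\quad\forall z\in\mathbb H,\qquad a_n=-\sum_{j<n}\mu_jF_j.\tag{3.3}$$
If $\mu_j>0$, then $\ell_j(a_i)=0$ for some $i$ with $j<i\le n$.

The second identity follows from the first by taking gradients, and the case $n=0$ is trivial. Suppose that the claim holds for $n$ and that the algorithm does not stop at $a_n$. By (3.1) and (3.2), $\ell_j(a_*)\ge0$ for $j\le n$. Together with (3.3), this gives
$$a_*\in W_n\subset U_n\cap V_n,\tag{3.4}$$
so $a_{n+1}$ exists.

For Algorithm 2, apply Lemma 2.1(i) to $\ell_0,\dots,\ell_n$. For Algorithm 1, apply it to $\ell_n$ and $\langle a_n,\cdot-a_n\rangle$, and then substitute (3.3). In both cases the claim follows for $n+1$.

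**Claim 2.** The numbers $h_n=\|a_*\|^2-\|a_n\|^2$, $n\ge-k$, satisfy, for $n\ge0$,
$$h_n=\|a_n-a_*\|^2+2\sum_{j<n}\mu_j\ell_j(a_*)\ge\|a_n-a_*\|^2,\tag{3.5}$$
$$\|a_{n+1}-a_n\|^2\le h_n-h_{n+1},\qquad\|b_n-a_n\|^2\le k\Theta^2(h_{n-k}-h_n).\tag{3.6}$$

Indeed, (3.5) follows from (3.3) with $z=a_*$. The first inequality in (3.6) holds because $a_{n+1}\in V_n$. The second follows from the first by the Cauchy–Schwarz inequality.

**Claim 3.** The algorithm stops and the stated estimates hold.

From $\ell_n(a_{n+1})\ge0$ and $\|F_n\|\le\|\mathcal T\|\rho_n$ we get $\underline\alpha\rho_n\le2\|\mathcal T\|\|b_n-a_{n+1}\|$. The function $\rho^\delta$ is $\|\mathcal T\|$-Lipschitz, so (3.6) yields
$$\rho^\delta(a_{n+1})^2\le M_0(h_{n-k}-h_{n+1}),\qquad M_0=\|\mathcal T\|^2(1+2/\underline\alpha)^2(1+k\Theta^2).$$
Let $s\ge t$, and sum this inequality over consecutive blocks of $k+1$ steps. It follows that there is a first index $n(s)$ with $\rho^\delta(a_{n(s)})\le s$, and that
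$$n(s)\le i+(k+1)(1+M_0h_i/s^2)\qquad\text{for }0\le i\le n(s).$$
Thus $n_\delta=n(t)$ is finite. By (3.5) and (2.2),
$$\|a^\delta-a_*\|^2\le\varphi(t+\delta)\le(\tau+1)\varphi(\delta).$$

For $i=n(2s)$ we have $h_i\le\varphi(3s)\le3\varphi(s)$. Let $\delta\le1$ and $s_0=\rho(0)+1$. Then $n(s)=0$ for $s\ge s_0$, while $\varphi(s)/s^2\ge\varphi(s_0)/s_0^2$ for $s\le s_0$. Hence $n(s)-n(2s)\le M_1\varphi(s)/s^2$ for some constant $M_1$. Summing over $s=2^it$, $i\ge0$, we obtain
$$n_\delta\le2M_1\varphi(t)/t^2\le2M_1\varphi(\delta)/\delta^2.\qquad\square$$

For the rest of this section, $\tau\ge1/\beta$. Let $E(\delta,\tau)$ be the supremum of $\|a^\delta-a_*\|$ over all data of noise level $\delta$, the exact problem and the parameter rule being fixed. Our lower bounds for $E$ perturb only $y$.

**Theorem 3.2.** *Suppose that either $\eta>0$ and $\Theta$ is arbitrary, or $\Theta\le(\beta/8)^k/(2k(k+2))$.*

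(a) *Let $C,Q_1,\dots,Q_N$ be polyhedral. Let $\mathcal L$ be compact and of infinite rank, with positive singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfying $\inf_j\sigma_{j+1}/\sigma_j>0$. Then there are $c,t_0>0$, independent of $\delta$, $\tau$ and the parameter rule, such that*
$$c\,\tau^{-2}\sqrt{\varphi(\delta)}\ \le\ E(\delta,\tau)\ \le\ \sqrt{(\tau+1)\varphi(\delta)}\tag{3.7}$$
*whenever $\tau\delta\le t_0$.*

(b) *In the equation case, suppose only that $\operatorname{ran}\mathcal L$ is not closed. Then, for each $\tau$, (3.7) holds with some $c>0$ along a sequence $\delta\to0$.*

**Proof.** Only the lower bound needs proof. Write $\phi=\varphi(t)\ge\varphi(\delta)$. We keep $C$ and the $Q_i$ exact and let $\|y^\delta-y\|=\delta/2$; the direction of the noise is chosen in Claim 3. Let $n=n_\delta$, let $\mu_j$ be the multipliers of $a_n$ in (3.3), and put $\mu=\sum_j\mu_j$.

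Since $\delta\le\beta t<\beta\rho_j$, (3.2) gives $\ell_j(a_*)\ge\beta\rho_j^2/2$. By (3.5) and (2.2),
$$\beta\sum_j\mu_j\rho_j^2\le h_n\le2\phi.\tag{3.8}$$

**Claim 1.** There is $M=M(k,\Theta,\beta,\eta)$ such that $\|b_j-a_*\|^2\le M\varphi(\rho_j)$ for all $j<n$.

Let $1\le i\le n$ and $s=\min_{j<i}\rho_j$. If $\rho(z)\le\beta s/2$, then $\rho^\delta(z)\le\beta s$. By (3.2) and (3.3), $z\in V_i$, so $\|z\|\ge\|a_i\|$. Therefore
$$h_i\ge\varphi(\beta s/2)\ge\frac\beta2\min_{j<i}\varphi(\rho_j).\tag{3.9}$$

Put $\Lambda=2/\eta$ if $\eta>0$, and $\Lambda=4$ otherwise. We prove by induction on $j<n$ that
$$h_{j-k}\le(2\Lambda/\beta)^kh_j,\qquad h_j\le\Lambda\varphi(\rho_j).\tag{3.10}$$
Suppose that (3.10) holds for all smaller indices. Since $h_i$ is nonincreasing, (3.9) gives $h_i\ge\beta h_{i-1}/(2\Lambda)$ for $1\le i\le j$. The same inequality is trivial for $i\le0$. This proves the first part of (3.10).

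If $\eta>0$, then $\rho(a_j)\le2\rho^\delta(a_j)\le\Lambda\rho_j$ by (3.1), and the second part follows from (2.2).

Now let $\eta=0$. For $j-k\le i\le j$, (3.6) shows that
$$2\langle a_j,a_j-a_i\rangle=h_i-h_j+\|a_j-a_i\|^2\in[0,(k+1)h_{j-k}].$$
Thus $2|\langle a_j,a_{i+1}-a_i\rangle|\le(k+1)h_{j-k}$ for $j-k\le i<j$. The bound on $\Theta$ and the first part of (3.10) give
$$\|b_j\|^2-\|a_j\|^2\le\big(k(k+1)\Theta+k\Theta^2\big)h_{j-k}\le h_j/2.$$
Hence $h_j/2\le\|a_*\|^2-\|b_j\|^2\le\varphi(2\rho_j)\le2\varphi(\rho_j)$, which completes the induction.

By (3.5) and (3.6), $\|b_j-a_*\|^2\le(1+k\Theta^2)h_{j-k}$. The claim now follows from (3.10).

**Claim 2.** If $t$ is small enough and $\|a_n-a_*\|^2\le\phi/4$, then $\mu\ge\beta\phi/(32t^2)$.

Let $z$ be the projection of $0$ onto $\{\rho\le t\}$. This set contains $a_*$, so $\|z-a_*\|^2\le\phi$. By (3.3),
$$\phi=\|a_*\|^2-\|z\|^2\le\|a_n-a_*\|^2+2\sum_j\mu_j\langle F_j,z-a_*\rangle.\tag{3.11}$$

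Apply Lemma 2.1(ii) to $C$ at $a_*$ and to each $Q_i$ at $\mathcal P_ia_*$. The last component of $P_K(\mathcal Tz)-\mathcal Ta_*$ is zero. So there is $\varepsilon_0>0$, depending only on the exact problem, such that $\|b_j-a_*\|\le\varepsilon_0$ implies
$$\langle R^\delta(b_j),P_K(\mathcal Tz)-\mathcal Ta_*\rangle\le0.$$
For these indices, $\langle F_j,z-a_*\rangle\le\rho_j\rho(z)\le\rho_jt$.

For the other indices, Claim 1 gives $\varphi(\rho_j)>\varepsilon_0^2/M$. By Lemma 2.2(i), $\rho_j\ge\varepsilon_1$ for a constant $\varepsilon_1>0$, and so
$$\langle F_j,z-a_*\rangle\le\|\mathcal T\|\rho_j\sqrt\phi\le\|\mathcal T\|\rho_j^2\sqrt\phi/\varepsilon_1.$$

Inserting both estimates and (3.8) into (3.11), we get
$$\phi\le\frac\phi4+2t\sum_j\mu_j\rho_j+\frac{4\|\mathcal T\|}{\beta\varepsilon_1}\phi^{3/2}.$$
For small $t$ the last term is at most $\phi/4$, so $\sum_j\mu_j\rho_j\ge\phi/(4t)$. The claim follows from $(\sum_j\mu_j\rho_j)^2\le\mu\sum_j\mu_j\rho_j^2$ and (3.8).

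Next, let $S\subset\mathbb H$ be spanned by the normals of the half-spaces defining $C$ and the images under $\mathcal P_i^*$ of the normals defining the $Q_i$. This space is finite dimensional, and $S=\{0\}$ in the equation case. By Lemma 2.1(i),
$$F_j-\mathcal L^*(\mathcal Lb_j-y^\delta)\in S.\tag{3.12}$$

**Claim 3.** Let $\kappa\ge1$, let $t$ be as in Claim 2, and put $\sigma=\beta^2\delta/(256\kappa\sqrt{M\phi})$. Suppose that some unit vector $u$ satisfies
$$u\perp S,\qquad\|\mathcal Lu\|\ge\sigma,\qquad\|\mathcal L^*\mathcal Lu\|\le\kappa\sigma^2.\tag{3.13}$$
Then $E(\delta,\tau)\ge c\tau^{-2}\sqrt\phi$, where $c=\min\{1/2,\ 2^{-15}\beta^3/(\kappa\sqrt M)\}$.

Choose the sign of $u$ so that $\langle a_*,u\rangle\le0$, and take
$$y^\delta=y+\frac\delta2\,\frac{\mathcal Lu}{\|\mathcal Lu\|}.$$
If $\|a_n-a_*\|^2>\phi/4$, we are done. Otherwise Claim 2 applies. From (3.3) and (3.12),
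$$\langle a_n,u\rangle=\sum_j\mu_j\langle y^\delta-\mathcal Lb_j,\mathcal Lu\rangle=\frac{\mu\delta}2\|\mathcal Lu\|+\sum_j\mu_j\langle a_*-b_j,\mathcal L^*\mathcal Lu\rangle.$$
As $\rho_j>t$, Claim 1 and Lemma 2.2(i) give $\|a_*-b_j\|\le\sqrt{M\phi}\,\rho_j^2/t^2$. Using (3.8), we arrive at
$$\|a_n-a_*\|\ge\langle a_n,u\rangle\ge\frac{\sigma\phi}{t^2}\Big(\frac{\beta\delta}{64}-\frac{2\kappa\sigma\sqrt{M\phi}}\beta\Big)=\frac{\beta\delta\sigma\phi}{128t^2}=\frac{\beta^3\sqrt\phi}{2^{15}\kappa\sqrt M\,\tau^2}.$$

**Claim 4.** With a fixed $\kappa$, condition (3.13) can be met for all small $t$ in case (a), and along a sequence $\delta\to0$ in case (b).

Since $\phi\ge\varphi(1)t$ for $t\le1$, we have $\sigma\to0$ as $t\to0$, uniformly in $\tau$.

In case (a), put $d=\dim S$, $q=\inf_j\sigma_{j+1}/\sigma_j$ and $\kappa=q^{-2(d+1)}$. For $\sigma\le\sigma_{d+1}$, let $j$ be the largest index with $\sigma_j\ge\sigma$. The singular vectors in $\mathbb H$ with indices $j-d,\dots,j$ span a space of dimension $d+1$, which contains a unit vector $u\perp S$. This vector satisfies (3.13), because $\sigma_{j-d}\le q^{-d-1}\sigma_{j+1}<q^{-d-1}\sigma$.

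In case (b), take $\kappa=4$. The spectrum of $\mathcal L^*\mathcal L$ contains positive numbers $\lambda_i\to0$. For fixed $\tau$, the number $\sigma$ is a continuous increasing function of $\delta$. Hence, for large $i$, we have $\sigma^2=\lambda_i/2$ at some $\delta_i$, and $\delta_i\to0$. Any unit vector in the spectral subspace of $[\lambda_i/2,2\lambda_i]$ then satisfies (3.13). □

Theorem 3.2 leaves two possible ways past the order $\sqrt\delta$: large inertial factors with $\eta=0$, and a factor $\tau$ that grows as $\delta\to0$. We test both on the smoothest possible solutions.

(B) We are in the equation case, $\mathcal L$ is compact and of infinite rank, $\|a_*\|=1$ and $\mathcal L^*\mathcal La_*=a_*$.

By rescaling, (B) covers every $a_*$ that is a singular vector. Given a singular value $\sigma\in(0,1)$, let $u$ be a unit vector with $\mathcal L^*\mathcal Lu=\sigma^2u$, and put $v=\mathcal Lu/\sigma$. The pairs $a_*,u$ and $y,v$ are orthonormal. With $r(z)=y^\delta-\mathcal Lz$, we have
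$$F_j=-\mathcal L^*r(b_j),\qquad\ell_j(z)=\beta_j\rho_j^2-\langle r(b_j),r(z)\rangle.\tag{3.14}$$

**Theorem 3.3.** *Assume (B), and let $k$, $\Theta$ and $\eta$ be arbitrary. If $\sigma>0$ is a singular value with $12(1+k\Theta)\sigma^2\le\tau\delta\le1/2$, then*
$$E(\delta,\tau)\ge\frac{\beta\sigma}{32\tau}.$$
*Consequently, $\limsup_{\delta\to0}E(\delta,\tau)/\sqrt\delta>0$ for each fixed $\tau\ge1/\beta$.*

**Proof.** Take $y^\delta=y+\varepsilon v$ with $\varepsilon=\delta/2$. By (3.3) and induction, all iterates lie in the span of $a_*$ and $u$. Write $r(b_j)=p_jy+q_jv$, so that
$$a_n=\sum_{j<n}\mu_j(p_ja_*+\sigma q_ju).\tag{3.15}$$

**Claim 1.** We have $\varepsilon/2\le q_j\le3\varepsilon/2$ for all $j<n_\delta$.

Suppose that this holds for $j<n$, where $n<n_\delta$. For $i\le n$, (3.15) gives $\langle r(a_i),v\rangle\le\varepsilon$, and $\|a_i\|\le1$ gives $\langle r(a_i),y\rangle\ge0$.

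If $\mu_j>0$, then $\ell_j(a_i)=0$ for some $i\le n$. By (3.14),
$$4\varepsilon^2\le\beta t^2<\beta_j\rho_j^2=\langle r(b_j),r(a_i)\rangle\le p_j\langle r(a_i),y\rangle+\tfrac32\varepsilon^2.$$
This forces $p_j>0$, and therefore $p_j\ge\rho_j-3\varepsilon/2\ge t/4$. Since $\sum_j\mu_jp_j=\langle a_n,a_*\rangle\le1$, we get $\sum_j\mu_j\le4/t$. Hence
$$0\le\langle\mathcal La_n,v\rangle=\sigma^2\sum_j\mu_jq_j\le6\sigma^2\varepsilon/t.$$
The same bounds hold for all earlier iterates. It follows that
$$|q_n-\varepsilon|=|\langle\mathcal Lb_n,v\rangle|\le6(1+k\Theta)\sigma^2\varepsilon/t\le\varepsilon/2.$$

**Claim 2.** We have $\|a^\delta-a_*\|\ge\beta\sigma/(32\tau)$.

Let $n=n_\delta$. The stopping rule gives $\langle a_n,a_*\rangle\ge1-t$. Hence $\sum_j\mu_j\rho_j\ge1/2$ and $h_n\le2t$. The first inequality in (3.8) holds for all $\Theta$ and $\eta$, so the Cauchy–Schwarz inequality yields $\sum_j\mu_j\ge\beta/(8t)$. By (3.15) and Claim 1,
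$$\|a_n-a_*\|\ge\langle a_n,u\rangle\ge\frac{\sigma\varepsilon}2\cdot\frac\beta{8t}=\frac{\beta\sigma}{32\tau}.$$
For the last assertion, take $\delta=12(1+k\Theta)\sigma_j^2/\tau$ and let $j\to\infty$. □

**Theorem 3.4.** *Assume (B), and suppose that $\sigma_{j+1}/\sigma_j\to1$, $\Theta=0$ and $\alpha_n\equiv\overline\alpha$. Then there is $c>0$ such that, for all small $\delta$,*
$$\inf_{\tau\ge1/\beta}E(\delta,\tau)\ge c\sqrt\delta.$$

**Proof.** Suppose instead that $\delta\to0$ and $E(\delta,\tau)/\sqrt\delta\to0$ along a sequence of pairs $(\delta,\tau)$. All limits below refer to this sequence, and finitely many of its terms are discarded when needed.

For $y^\delta=y$ the iterates are $(1-\beta^n)a_*$, so $E(\delta,\tau)\ge\min\{1,\beta t\}$. Hence $\tau t=t^2/\delta\to0$. Theorem 3.2(a) and $\varphi(\delta)\ge\varphi(1)\delta$ then force $\tau\to\infty$.

The entire function $\Phi(s)=\sum_{i\ge0}(-s)^i\beta^{i(i-1)/2}$ has order zero. A nonconstant entire function of order less than $1/2$ is unbounded on every ray [15, Chapter 3]. We may thus fix $s\ge4$ with $|\Phi(s)|\ge2$.

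Define integers $m$, $l$, $J$ by
$$\beta^m\le t<\beta^{m-1},\qquad l=\lfloor(\log\tau)^{2/3}\rfloor,\qquad J=m-l.$$
Then $l\to\infty$, and $J\to\infty$ because $\beta^J\le\tau t$. Since $\sigma_{j+1}/\sigma_j\to1$, there is a singular value $\sigma$ with $\sigma^2=(1+o(1))s\beta^{J-1}$. Put
$$s_j=s\beta^{J-1-j},\qquad\varepsilon=\beta^lt\prod_{j=0}^m(1+4s_j)^{-1},\qquad y^\delta=y+\varepsilon v.$$
These data have noise level $\delta$, since $\varepsilon\le t\beta^{l^2/2}\le t/\tau$.

Starting from $p_0=1$ and $q_0=\varepsilon$, define $g_j=q_j/p_j$ and
$$p_{j+1}=\frac{\beta p_j(1+g_j^2)-\varepsilon g_j+\sigma^2g_j^2}{1+\sigma^2g_j^2},\qquad q_{j+1}=\varepsilon-\sigma^2(1-p_{j+1})g_j.\tag{3.16}$$

**Claim 1.** Uniformly for $0\le j\le m+1$, we have $p_j=(1+O(\beta^l))\beta^j$ and $|q_j|\le\beta^lt$.

Assume that $\beta^j/2\le p_j\le1$ for $j\le n$, where $n\le m+1$. Then $\sigma^2/p_j\le4s_j$, and so $|q_{j+1}|\le\varepsilon+4s_j|q_j|$ for $j<n$. By the choice of $\varepsilon$, $|q_j|\le\beta^lt$ for $j\le n$.

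Now let $n\le m$. For $j\le n$, both $|g_j|$ and $\varepsilon/p_j$ are $O(\beta^{l+m-j})$, while $\sigma^2/p_j=O(\beta^{-l})$. Thus (3.16) gives
$$p_{j+1}/(\beta p_j)=1+O(\beta^{l+2(m-j)}),$$
with a constant depending only on $s$ and $\beta$. Multiplying over $j\le n$, we get $p_{n+1}=(1+O(\beta^l))\beta^{n+1}$. This closes the induction.

**Claim 2.** We have $r(a_j)=p_jy+q_jv$ for $j\le n_\delta$, and $m-1\le n_\delta\le m+1$.

Put $r_j=p_jy+q_jv$. By Claim 1, $\|r_j\|=(1+o(1))\beta^j$ uniformly for $j\le m+1$. Suppose that $r(a_i)=r_i$ for $i\le j$, where $j\le m$ and $j<n_\delta$, and put
$$a=(1-p_{j+1})p_j^{-1}\mathcal L^*r_j.$$
Equations (3.16) say that $r(a)=r_{j+1}$ and $\langle r_j,r_{j+1}\rangle=\beta\|r_j\|^2$. By (3.14), $a$ lies on the boundary of $U_j$ and is a positive multiple of its inner normal. Hence $a=P_{U_j}(0)$.

For $i<j$ we have $\|r_{j+1}\|\le\beta\|r_i\|$, so $a\in W_j$. By (3.4), $a=a_{j+1}$ in both algorithms. The bounds on $n_\delta$ follow from $\|r_j\|=(1+o(1))\beta^j$ and the definition of $m$.

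**Claim 3.** We have $\|a^\delta-a_*\|/\sqrt\delta\to\infty$.

Iterating the second equation in (3.16) gives
$$\frac{q_J}\varepsilon=\sum_{i=0}^J(-1)^i\prod_{j=J-i}^{J-1}\frac{\sigma^2(1-p_{j+1})}{p_j}.$$
For fixed $d\ge0$, the factor with $j=J-1-d$ tends to $s\beta^d$, and it never exceeds $4s\beta^d$. By dominated convergence, $q_J/\varepsilon\to\Phi(s)$, so $|q_J|\ge\varepsilon$.

For $J\le j\le m$ we have $\sigma^2(1-p_{j+1})/p_j=(1+o(1))s_j$ uniformly, and $s_j\ge4$. Induction therefore gives $|q_{j+1}|\ge s_j|q_j|/2$ in this range. For $n=n_\delta$, it follows that $|q_n|\ge2\varepsilon$ and
$$|q_n|\ge\varepsilon\prod_{j=J}^{m-2}\frac{s_j}2\ge te^{-O(l)}.$$
The last step uses three facts: $\prod_{j<J}(1+4s_j)$ is bounded, $s_j/(2+8s_j)\ge1/10$ for $j\ge J$, and $s_{m-1},s_m=O(\beta^{-l})$.

Finally, $\sigma^2=O(t\beta^{-l})$, and so
$$\|a^\delta-a_*\|\ge|\langle a_n,u\rangle|=\frac{|\varepsilon-q_n|}\sigma\ge\sqrt t\,e^{-O(l)}=\sqrt\delta\,\sqrt\tau\,e^{-O(l)}.$$
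Since $l=o(\log\tau)$, the claim follows, and it contradicts the choice of the sequence. □

## 4. Corollaries

In this section $\tau\ge1/\beta$ is fixed. Up to the smoothness $\nu=1$, both algorithms have the optimal order for all bounded inertial factors.

**Corollary 4.1.** (i) *If the MSFP has a Lagrange multiplier, then $E(\delta,\tau)=O(\sqrt\delta)$ and $n_\delta=O(1/\delta)$.*

(ii) *In the equation case, let $a_*=(\mathcal L^*\mathcal L)^{\nu/2}w$ with $0<\nu\le1$. Then $E(\delta,\tau)=O(\delta^{\nu/(\nu+1)})$ and $n_\delta=O(\delta^{-2/(\nu+1)})$.*

**Proof.** Part (i) follows from Theorem 3.1 and Lemma 2.2(ii). For (ii), let $\rho(x)\le s$ and $e=a_*-x$. The interpolation inequality gives
$$\|a_*\|^2-\|x\|^2=2\langle a_*,e\rangle-\|e\|^2\le2\|w\|s^\nu\|e\|^{1-\nu}-\|e\|^2.$$
Maximizing over $\|e\|$ shows that $\varphi(s)=O(s^{2\nu/(\nu+1)})$. Now apply Theorem 3.1. □

The next corollary gives saturation for every solution, together with the converse of Corollary 4.1(i).

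**Corollary 4.2.** *Under the assumptions of Theorem 3.2(a) or (b), $E(\delta,\tau)$ is not $o(\sqrt\delta)$. It is $O(\sqrt\delta)$ if and only if the MSFP has a Lagrange multiplier.*

**Proof.** In both cases (3.7) holds along a sequence $\delta_i\to0$. The first assertion follows from $\varphi(\delta)\ge\varphi(1)\delta$ for $\delta\le1$. If $E(\delta,\tau)=O(\sqrt\delta)$, then $\varphi(\delta_i)/\delta_i$ is bounded. As $\varphi(s)/s$ is nonincreasing, $\varphi(s)=O(s)$, and Lemma 2.2(ii) provides a multiplier. The reverse implication is Corollary 4.1(i). □

**Remark 4.1.** The condition $\overline\alpha<2$ enters the lower bounds through (3.8), which forces half-spaces built at large residuals to carry little weight. In the equation case, Algorithm 2 with $\Theta=0$ and the excluded value $\alpha_n=2$ is the minimal error conjugate gradient method. Indeed, the iterates of that method have mutually orthogonal residuals and are positive combinations of the vectors $\mathcal L^*r(a_j)$, so they satisfy the optimality conditions for $P_{W_n}(0)$. Hanke [16] showed that the discrepancy principle does not regularize that method, whereas a different stopping rule makes it order optimal.

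## 5. Examples

The first example shows that the constant $2/(2-\overline\alpha)$ in Theorem 3.1 cannot be lowered, even on the real line and without inertia.

**Example 5.1.** Let $\Theta=0$, $\alpha_n\equiv\overline\alpha$ and $1\le\tau<\tau'<1/\beta$, and choose $\gamma>\tau/(1-\beta\tau')$. Let $N=1$, let all the spaces be $\mathbb R$, and take
$$C=\mathbb R,\qquad Q_1=(-\infty,\gamma],\qquad\mathcal P_1x=\gamma x,\qquad\mathcal L_1x=x/\gamma,\qquad y=1.$$
Then $\Omega=\{1\}$. For $y^\delta=1+\delta$,
$$\rho^\delta(x)^2=\gamma^2\max\{x-1,0\}^2+(1+\delta-x)^2.$$

Let $\delta=\beta^m/(\tau'-\beta^m)$, so that $(1+\delta)\beta^m=\tau'\delta$. By induction, $a_j=(1+\delta)(1-\beta^j)$ for $j\le m+1$. For $j\le m$ we have $a_j<1$ and $\rho^\delta(a_j)\ge\tau'\delta$. At $a_{m+1}=1+(1-\beta\tau')\delta$ we find
$$\rho^\delta(a_{m+1})\ge\gamma(1-\beta\tau')\delta>\tau\delta,\qquad F^\delta(a_{m+1})=\big(\gamma^2(1-\beta\tau')-\beta\tau'\big)\delta>0.$$
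Thus $U_{m+1}\subset(-\infty,a_{m+1})$, while $V_{m+1}=W_m=[a_{m+1},\infty)$. Both algorithms meet an empty set before they stop. Letting $m\to\infty$ shows that this happens at arbitrarily small noise levels.

The second example shows that no value of $\tau$ can replace the reset in Step 3.

**Example 5.2.** Consider the equation case with $\mathcal Lx=(x,0)$ for $x\in\mathbb R$, $y=(1,0)$ and $y^\delta=(1,\delta)$. Let $\alpha_n\equiv\overline\alpha>1$, $k=1$ and $\theta_n^1=\beta/(1-\beta)\in(0,1)$. Then $a_1=(1-\beta)(1+\delta^2)$. For any fixed $\tau$ and small $\delta$, neither $a_0$ nor $a_1$ passes the stopping test.

Without the reset, $b_1=1+\delta^2$ and $U_1=(-\infty,\beta(1+\delta^2)]$. Since $\beta<1/2$, this set is disjoint from $V_1=W_0=[a_1,\infty)$.

**Example 5.3.** Let $\mathbb H=\mathcal H=L^2[0,1]$ and $(\mathcal Lx)(s)=\int_0^sx$, so that $\sigma_j=2/((2j-1)\pi)$. Let $\Theta=0$ and $\alpha_n\equiv\overline\alpha$. Theorem 3.2(a) applies to every consistent problem with $a_*\neq0$ obtained by adding finitely many half-space constraints.

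In the equation case with $a_*(s)=\cos(\pi s/2)$, Theorem 3.4 applies after rescaling. The worst-case error is then at least $c\sqrt\delta$ for every tolerance $t\ge\delta/\beta$. For the same solution, Tikhonov regularization attains $O(\delta^{2/3})$, and the conjugate gradient method attains $O(\delta^\gamma)$ for every $\gamma<1$ [8].

## 6. Conclusions

With a reset of the inertia and the discrepancy principle, the algorithms in [2] regularize every MSFP when $\tau\ge2/(2-\overline\alpha)$, and this constant is sharp. Under the assumptions of Theorem 3.2(a), their worst-case error has the exact order $\sqrt{\varphi(\delta)}$ for each individual problem, so they saturate at $\sqrt\delta$. Theorems 3.3 and 3.4 show, for singular vectors, that neither bounded inertia nor, in the non-inertial setting considered there, a larger tolerance removes this barrier.

Two cases remain open. We have not proved the lower bound in (3.7) for general solutions when $\eta=0$ and the inertial factors are large, nor for constraints that are not polyhedral.
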